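# Signal Recovery and the Fractal Uncertainty Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of the $\ell_p$ norm of a signal on $\mathbf Z_N$ can lie on an Ahlfors–David regular set of dimension $a$, when its spectrum lies in a regular set of dimension $b$, with $0<a,b<1$. For $p=2$, Bourgain and Dyatlov showed that the fraction is at most a negative power of $N$. We prove that for every other $p\in[1,\infty)$ this holds for all such pairs of sets if and only if $a+\max(1,p/2)\,b\le1$. Beyond that line the fraction can stay as close to 1 as we please, with regularity constants independent of $N$. Consequently $\ell_1$ minimization is guaranteed to remove noise on such sets, for large $N$, exactly when $a+b\le1$, although $\ell_2$-stable recovery is possible in all dimensions. For Cantor spectra to an integer base $L$, with $N$ a power of $L$, we prove the power bound for all $p\in[1,\infty)$ and all $a,b<1$.

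**Key Words and Phrases.** Logan's Phenomenon. Fractal Uncertainty Principle. Large Sieve. $\ell_1$ Minimization. Linear Codes.

## 1 Introduction

Donoho and Logan [3] used the large sieve to bound the concentration of a bandlimited function on a set $T$ which occupies at most a fraction $\rho$ of each Nyquist interval. Such a set carries at most $2\rho$ of the energy, and at most $\pi\rho/2$ of the $L_1$ norm. The first bound says that certain recovery problems are well posed. The second says that a convex program solves them, a phenomenon discovered by Logan [8]. For a single frequency band, then, one density condition governs both questions. We ask whether this agreement survives when the spectrum is itself a sparse set.

We work with complex signals on the discrete circle $\mathbf Z_N$, and write $e(x)=e^{2\pi ix}$. For $W\subset\mathbf Z_N$, let $B(W)$ be the space of sums $\sum_{\xi\in W}c_\xi e(\xi t/N)$. Let $P_T$ denote multiplication by $1_T$, and put

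$$\mu_p(T,W)=\sup_{0\ne f\in B(W)}\frac{\|P_Tf\|_p}{\|f\|_p}.$$

Sparsity will now be required at every window length. Let $A$ be a subset of $\mathbf Z_N$, or of an interval of $N$ integers. Call $A$ *$(a,C)$-thin* if, whenever $1\le r\le R\le N$, the part of $A$ in any interval of length $R$ can be covered by $C(R/r)^a$ intervals of length $r$. Call a nonempty $A$ *$(a,C)$-regular* if

$$C^{-1}r^a\le\#\big(A\cap[t-r,t+r]\big)\le Cr^a,\qquad t\in A,\quad 1\le r\le N.$$

Regular sets are thin, and a thin set lies in a regular set of any larger dimension below 1 (Lemma 5).

In $\ell_2$ the answer is the fractal uncertainty principle of Bourgain and Dyatlov [2]. If $T$ and $W$ are thin, with any dimensions $a,b<1$, then

$$\mu_2(T,W)\le C'N^{-\beta}\tag{1}$$

for some $\beta>0$. By contrast, counting points gives only the *volume bound*

$$\mu_p(T,W)^p\le\frac{|T|\,|W|^{\kappa}}{N},\qquad \kappa=\max(1,p/2),\tag{2}$$

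which for $p=1,2$ goes back to [8, 4]. We show that, once $p\neq2$, the volume bound identifies the true range of dimensions.

**Theorem 1.** *Let $1\le p<\infty$, $p\ne2$, and $0<a,b<1$.*

*(i) Suppose $a+\kappa b\le1$. For every $C$ there are $C',\beta>0$ such that $\mu_p(T,W)\le C'N^{-\beta}$ for all $N$, all $(a,C)$-regular $T\subset\mathbf Z_N$, and all $(b,C)$-regular $W\subset\mathbf Z_N$.*

*(ii) Suppose $a+\kappa b>1$. For every $\epsilon>0$ there is $C=C(p,a,b,\epsilon)$ such that, for every $N$, there exist an $(a,C)$-regular $T\subset\mathbf Z_N$, a $(b,C)$-regular $W\subset\mathbf Z_N$, and a nonzero $f\in B(W)$ with*

$$\|f-P_Tf\|_p\le\epsilon\|f\|_p.$$

Thus $p=2$ is the only finite exponent $p\ge1$ for which the fractal uncertainty principle holds in all dimensions. Arithmetic structure in the spectrum restores the principle for the other exponents.

**Theorem 2.** *Let $1\le p<\infty$, $0<a,b<1$, and let $L\ge2$ be an integer. Suppose that $T\subset\mathbf Z_N$ is $(a,C)$-thin, and that $L^iW \bmod N$ is $(b,C)$-thin whenever $1\le L^i\le N$. Then*

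$$\mu_p(T,W)\le C'N^{-\beta},$$

*where $C',\beta>0$ depend only on $p,a,b,C,L$.*

The hypothesis on $W$ holds when $N=L^k$ and $W$ is a discrete Cantor set, that is, when each base-$L$ digit is confined to a proper subset of $\{0,\dots,L-1\}$. Indeed, multiplication by $L$ only shifts the digits.

The $\ell_2$ theory of such Cantor sets is due to Dyatlov and Jin [5], who also improved the $\ell_2$ volume bound for regular sets [6]. Part (i) of Theorem 1 is a quick consequence of [6], and Theorem 2 uses (1) at one fixed scale. Our main contribution is part (ii). Its closest precedent known to us is the theorem of Bonami and Révész [1] that Ingham's inequality for series with gaps fails in $L_p$ for all $p\ne2$. Their proof, following a suggestion of Tao, uses Riesz products in which high frequencies move $L_p$ mass onto a fixed set. Here the mass must avoid holes at about $\log N$ scales, and the spectrum must have holes at all those scales too. A fixed loss per scale, however small, would give back (1). We avoid such losses by means of error-correcting codes.

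Section 2 gives the consequences for signal recovery. Section 3 derives Theorem 1(i) from the $\ell_2$ theory, and section 4 proves Theorem 2. Section 5 contains the construction for Theorem 1(ii), which section 6 carries over to the real line. Two routine lemmas are proved in the appendix.

## 2 Fractal Sparsity and Signal Recovery

### 2.1 Removal of Impulsive Noise

Suppose we observe $r=f+z$, where $f\in B(W)$ and the noise $z$ is supported on an unknown set $T$. Logan's estimate is any $\tilde f\in B(W)$ minimizing $\|r-\tilde f\|_1$.

**Corollary 3.** *Under the hypotheses of Theorem 1(i) with $p=1$, or those of Theorem 2, we have $\tilde f=f$ for all such $f$ and $z$ once $N$ is large enough.*

*If instead $0<a,b<1$, $a+b>1$ and $\epsilon>0$, there is $C$ with the following property. For every $N$ there are an $(a,C)$-regular $T$, a $(b,C)$-regular $W$, and a nonzero $z$ supported on $T$, such that for every $f\in B(W)$ every minimizer satisfies*

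$$\|\tilde f-(f+z)\|_1\le\epsilon\|z\|_1.$$

**Proof.** In the first case $\mu_1(T,W)<1/2$ for large $N$, and Logan's argument applies: for nonzero $g\in B(W)$,

$$\|z-g\|_1\ge\|z\|_1-\|P_Tg\|_1+\|g-P_Tg\|_1>\|z\|_1.$$

In the second case Theorem 1(ii) supplies a nonzero $g\in B(W)$ with $\|g-P_Tg\|_1\le\epsilon\|P_Tg\|_1$. Take $z=P_Tg$, and compare $\tilde f$ with the competitor $f+g$. ∎

So beyond the line $a+b=1$, the estimate may retain nearly all of the noise.

### 2.2 Recovery with Missing Frequencies

Now let $s$ be a sparse signal whose frequencies in $W$ are lost. We observe $r=(I-Q_W)s+z$, where $Q_W$ is the orthogonal projection onto $B(W)$ and $\|z\|_2\le\delta$. The subset search of [4, 3] returns any $\tilde s$ with an allowed support and $\|(I-Q_W)\tilde s-r\|_2\le\delta$. For one missing band, Donoho and Logan asked whether practical methods, such as $\ell_1$ minimization, share the stability of this search. In the fractal version of the problem, $\ell_1$ minimization does not.

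**Corollary 4.** *Let $0<a,b<1$, $a+b>1$ and $\epsilon>0$. There is $C$ such that, for all large $N$, some $(b,C)$-regular $W$ has both of the following properties.*

*(i) Subset search over the $(a,C)$-regular sets recovers every $s$ supported on such a set, with $\|\tilde s-s\|_2\le3\delta$.*

*(ii) For one such $s\ne0$, and with no noise, every signal of least $\ell_1$ norm consistent with the data has $\ell_1$ norm at most $\epsilon\|s\|_1$.*

**Proof.** Take $T,W,g$ as in the preceding proof. The difference $\tilde s-s$ is supported on a union of two regular sets, which is thin. By (1), $\|Q_W(\tilde s-s)\|_2\le C'N^{-\beta}\|\tilde s-s\|_2$. Since $\|(I-Q_W)(\tilde s-s)\|_2\le2\delta$, (i) follows. For (ii) take $s=P_Tg$, which has the same data as $P_Tg-g$. ∎

## 3 Concentration in $\ell_2$ Norm

We record the known results in the form we need. Lemmas 5 and 6 are proved in the appendix, the latter from the theorems of [2, 6] stated there. No constant depends on $N$.

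**Lemma 5.** *An $(a,C)$-regular set is $(a,C')$-thin. If $0<a'<a<1$, an $(a',C)$-thin set is contained in an $(a,C')$-regular set. Here $C'$ depends only on $C$ and the exponents.*

**Lemma 6.** *Let $0<a,b<1$. If $T$ is $(a,C)$-thin and $W$ is $(b,C)$-thin, then (1) holds. If they are $(a,C)$-regular and $(b,C)$-regular, then also*

$$\mu_2(T,W)\le C'N^{-\beta}\,(|T||W|/N)^{1/2}.\tag{3}$$

*In both cases $C',\beta>0$ depend only on $a,b,C$.*

**Proof of Theorem 1(i).** For $f\in B(W)$, Cauchy–Schwarz gives $\|f\|_\infty\le(|W|/N)^{1/2}\|f\|_2$.

If $p<2$, then $\|f\|_2^2\le\|f\|_\infty^{2-p}\|f\|_p^p$, and so $\|f\|_2\le(|W|/N)^{1/p-1/2}\|f\|_p$. By Hölder's inequality on $T$,

$$\mu_p\le(|T||W|/N)^{1/p-1/2}\mu_2.$$

If $p>2$, the inequalities $\|P_Tf\|_p\le\|f\|_\infty^{1-2/p}\|P_Tf\|_2^{2/p}$ and $\|f\|_2\le N^{1/2-1/p}\|f\|_p$ give

$$\mu_p\le|W|^{1/2-1/p}\mu_2^{2/p}.$$

Inserting the trivial bound $\mu_2^2\le|T||W|/N$ yields (2). Inserting (3) improves (2) by a power of $N$. Finally, $|T||W|^\kappa/N$ is bounded when $a+\kappa b\le1$. ∎

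## 4 Concentration in $\ell_p$ Norm

Theorem 2 follows from the next two lemmas. We assume its hypotheses, with $T$ nonempty, and write $d(t)$ for the distance from $t$ to $T$. The first lemma controls $f$ at a point by its values in the holes of $T$ at a prescribed scale.

**Lemma 7.** *There are $R$ and $A$, depending only on $a,b,C$, such that for $f\in B(W)$, $t\in\mathbf Z_N$ and $i\ge0$ with $RL^i\le N$,*

$$|f(t)|\le A\sum_{\substack{n\in\mathbf Z\\ d(t+nL^i)\ge L^i}}\frac{|f(t+nL^i)|}{(1+|n|)^3}.\tag{4}$$

**Proof.** Let $R$ be a large integer, to be chosen. Put

$$g(n)=f(t+nL^i),\qquad U=\{n:d(t+nL^i)<L^i\}.$$

The sequence $g$ is a combination of exponentials $e(\gamma n)$ with $\gamma\in\Gamma=L^iW/N \bmod 1$. Fix a Schwartz function $\zeta$ with $|\zeta|\ge1$ on $[0,1]$, whose transform $\hat\zeta(y)=\int\zeta(x)e(-xy)\,dx$ is supported in $[0,1]$. For $l\in\mathbf Z$ and $0\le u\le1$ define

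$$h(n)=g(lR+n)\zeta(n/R),\qquad h_u(n)=\sum_{m\in\mathbf Z}h(n+mR)\,e\big(-u(n+mR)/R\big).$$

The transform of $h$ is supported in $\Gamma+[0,1/R]$. Hence $h_u$, a function on $\mathbf Z_R$, has spectrum in the set $W'$ of residues within distance 1 of $R\Gamma$. Let $T'=\{0\le n<R:lR+n\in U\}$.

The thinness of $T$ at scales above $L^i$ makes $T'$ thin in $\mathbf Z_R$. The thinness of $L^iW$ at scales above $N/R$ does the same for $W'$. The exponents are $a$ and $b$, and the constants are absolute multiples of $C$.

Apply (1) on $\mathbf Z_R$ to $h_u$, and integrate in $u$. Since $\int_0^1|h_u(n)|^2du=\sum_m|h(n+mR)|^2$, we get

$$\sum_{n\in U\cap[lR,(l+1)R)}|g(n)|^2\le C_1R^{-2\beta}\sum_n(1+|n/R-l|)^{-8}|g(n)|^2.$$

Multiply by $(1+|l|)^{-6}$ and sum over $l$. With $w(n)=(1+|n|/R)^{-6}$, the result is

$$\sum_Uw|g|^2\le C_2R^{-2\beta}\sum_{\mathbf Z}w|g|^2.$$

The sums are finite because $g$ is bounded, and $C_2$ does not depend on $R$. Choose $R$ with $C_2R^{-2\beta}\le1/2$. Then

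$$|g(0)|^2\le\sum_{\mathbf Z}w|g|^2\le2\sum_{n\notin U}w|g|^2,$$

which implies (4) with $A=\sqrt2R^3$. ∎

**Lemma 8.** *Suppose $f$ satisfies (4) for all $t$ and all $i\ge0$ with $RL^i\le N$. Then $\|P_Tf\|_p\le C'N^{-\beta}\|f\|_p$, with $C',\beta>0$ depending only on $A,R,L,p$.*

**Proof.** As in [2], we gain a constant factor at each scale; here this is done by Widman's hole-filling device [12]. For $i\ge0$ put

$$m_i=\sum_{d(t)<L^i}|f(t)|^p,\qquad S_i=\sum_{l\ge0}L^{-2l}m_{i+l}.$$

By Jensen's inequality, (4) holds with $|f|^p$ in place of $|f|$ and another constant $A'$. Sum it over those $t$ with $d(t)<L^i$. A point $t'=t+nL^i$ with $L^{i+l}\le d(t')<L^{i+l+1}$ arises only when $1+|n|>L^l$. Its total weight is therefore at most $2\sum_{m>L^l}m^{-3}\le L^{-2l}$. Thus

$$m_i\le A'\sum_{l\ge0}L^{-2l}(m_{i+l+1}-m_{i+l})=A'(S_{i+1}-S_i).$$

Since $m_i=S_i-L^{-2}S_{i+1}$, this says that

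$$S_i\le\frac{A'+L^{-2}}{A'+1}\,S_{i+1}.$$

For $N\ge R$ we can iterate at least $\log_L(N/R)$ times. As $\|P_Tf\|_p^p=m_0\le S_0$ and every $S_i\le2\|f\|_p^p$, the lemma follows. ∎

## 5 Optimality of the Volume Bound

We carry out the construction on the circle $\mathbf T=\mathbf R/\mathbf Z$.

**Theorem 9.** *Let $1\le p<\infty$, $p\ne2$, $0<a,b<1$, $a+\kappa b>1$, and $\epsilon>0$. There are an integer $L$, a set $D$ of at most $L^a$ base-$L$ digits, and a constant $C$, such that the following holds for every $k\ge1$.*

*Let $X_k$ be the set of $x\in[0,1)$ whose first $k$ digits lie in $D$. Then there exist a function $F$ vanishing off $X_k$, and a trigonometric polynomial $f$ whose frequencies lie in a $(b,C)$-thin subset of $[0,L^k/2]$, with*

$$\|F\|_{L_p(\mathbf T)}=1,\qquad\|f-F\|_{L_p(\mathbf T)}\le\epsilon.$$

**Proof of Theorem 1(ii).** Apply Theorem 9 with $\epsilon<1/2$ and with exponents $a'<a$, $b'<b$ satisfying $a'+\kappa b'>1$. Bounded values of $N$ are handled by enlarging $C$, so let $L^k\le N<L^{k+1}$ with $k\ge1$. We have

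$$\int_{\mathbf T\setminus X_k}|f|^p<(2\epsilon)^p\int_{\mathbf T}|f|^p.$$

By averaging, the same strict inequality holds for the sums over some grid $x_0+\mathbf Z/N$. The sequence $f(x_0+t/N)$ is then nonzero, and its spectrum is thin with exponent $b'$. The set $T_0=\{t:x_0+t/N\in X_k\}$ is thin with exponent $a'$. Enlarge both sets by Lemma 5. ∎

When $N=L^k$, the set $T_0$ is a translate of a discrete Cantor set. So in Theorem 2 the arithmetic hypothesis cannot be moved from $W$ to $T$, unless $p=2$.

Here is the plan for Theorem 9. We take $F(x)=\prod_{j<k}\varphi(L^jx)$, where $\varphi$ has small support. We write $\varphi$ as a polynomial with few frequencies plus a series of small corrections, each also having few frequencies. Any one choice of a term in each factor gives a thin spectrum, but the union over all choices is not thin. We therefore impose parity checks which force the higher frequencies to record the choices made at the lower ones. This makes the spectrum thin. For $p\ne2$, it turns out to change $F$ very little in $L_p$.

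### 5.1 One Scale

For an integer $q\ge1$ and a continuous $g$ on $\mathbf T$, define the norm

$$[g]_q=\sup_x\Big(\frac1q\sum_{n=0}^{q-1}|g(x+n/q)|^p\Big)^{1/p}.$$

It satisfies $\|g\|_p\le[g]_q\le\|g\|_\infty\le q^{1/p}[g]_q$. Call $g$ *$q$-flat* if the average does not depend on $x$. In that case $[g]_q=\|g\|_p$.

**Lemma 10.** *We have $[g(x)G(qx)]_{qq'}\le[g]_q[G]_{q'}$. If $g$ is $q$-flat, then $\|g(x)G(qx)\|_p=\|g\|_p\|G\|_p$.*

**Proof.** The factor $G(qx)$ is unchanged by $x\mapsto x+n/q$. In each assertion, average over these translations first. ∎

Fix $\eta=2^{-12}$. Given signs $\chi:\mathbf Z\to\{\pm1\}$, write $g^*$ for the function with Fourier coefficients $\chi(\xi)\hat g(\xi)$.

**Lemma 11.** *Let $p,a,b$ be as in Theorem 9. There is $\theta\in(0,1/2]$ with the following property. For every $\tau>0$ and all large $L$, there are signs $\chi$, a uniformly convergent series $\varphi=\sum_{\nu\ge0}\varphi_\nu$ of trigonometric polynomials, and weights $\omega_\nu\in(0,1]$ with $\omega_0=1$, such that:*

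*(a) $\varphi$ is $L$-flat, $\|\varphi\|_p=1$, and $\varphi$ vanishes outside at most $L^a$ of the intervals $[d/L,(d+1)/L)$.*

*(b) The set $\Lambda_\nu$ of frequencies of $\varphi_\nu$ has at most $L^b$ elements, has diameter at most $L/4$, and lies in $[-L/\omega_\nu,L/\omega_\nu]$.*

*(c) $[\varphi_\nu]_L\le(1+\tau)\omega_\nu$ and $[\varphi_\nu^*]_L\le\eta(1+\tau)\omega_\nu$ for all $\nu\ge0$.*

*(d) $\sum_{\nu\ge1}\omega_\nu^{1-\theta}\le\tau$.*

**Proof.** Constants in this proof do not depend on $L$.

*The signs.* Let $M$ be a power of 2. Let $\chi$ be the $M$-periodic extension of the first $M$ Rudin–Shapiro signs [11], which satisfy $|\sum_{0\le\xi<M}\chi(\xi)e(\xi x)|\le\sqrt{2M}$. On $\mathbf Z_M$, the multiplier $\chi$ interchanges the unit mass $\delta_0$ with

$$v(d)=M^{-1}\sum_{0\le\xi<M}\chi(\xi)e(\xi d/M).$$

Here $\|v\|_2=1$ and $\|v\|_\infty\le\sqrt{2/M}$. So as $M\to\infty$, the norm $\|v\|_p$ tends to $0$ if $p>2$, and to $\infty$ if $p<2$. Take $u=\delta_0$ in the first case and $u=v$ in the second. Fix $M$ so large that $\|u^*\|_p\le\eta\|u\|_p$. This is the step which requires $p\ne2$.

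*The function $\varphi$.* Choose $\alpha$ with $1-a<\alpha<\min(1,\kappa b)$. We choose $\lambda\in(\alpha,1)$ and $\theta$ according to two cases.

- If $\alpha<b$, take $\lambda<b$ and $\theta=1/2$.
- If $\alpha\ge b$, then $p>2$ and $\alpha/p<b/2$. Take $\lambda$ and $\theta\le1/2$ so that

$$\lambda-\alpha+3\theta<b/2-\alpha/p.\tag{5}$$

Fix integers $\ell\ge5/(1-\alpha/\lambda)$ and $r>p\ell/2$. Put $J=\lfloor L^{1-\alpha}\rfloor$ and $w=J/L$. Let $\psi(x)=\cos^{2r/p}(\pi x/w)$ for $|x|\le w/2$, and $\psi=0$ elsewhere on $\mathbf T$.

The function $\cos^{2r}(\pi x/w)$ is a trigonometric polynomial of degree $r$ and period $w$. Any grid of spacing $1/L$ has exactly $J$ points in $[-w/2,w/2)$. Since $J>r$ for large $L$, it follows that $\psi$ is $L$-flat. Define

$$\varphi(x)=c\sum_{d\in\mathbf Z_M}u(d)\,\psi(x-d/M),$$

with $c>0$ chosen to make $\|\varphi\|_p=1$. For large $L$ the translates have disjoint supports, so $\varphi$ is $L$-flat. They meet at most $M(J+2)\le L^a$ of the intervals in (a). This proves (a). The function $\varphi^*$ is given by the same formula with $u^*$ in place of $u$, so

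$$[\varphi]_L=1,\qquad[\varphi^*]_L\le\eta.\tag{6}$$

*High frequencies.* The function $\psi$ is a dilate of a fixed $C^\ell$ bump, and $c=O(w^{-1/p})$. Hence

$$|\hat\varphi(\xi)|\le C_1w^{1-1/p}(1+w|\xi|)^{-\ell}.$$

Put $Q=L^\lambda$, and note that $2Q\le L/4$ for large $L$. For $|\xi|>Q$ we have $w|\xi|\ge\frac12|\xi|^{1-\alpha/\lambda}$, and so $|\hat\varphi(\xi)|\le\eta|\xi|^{-4}$ for large $L$. We take each monomial $\hat\varphi(\xi)e(\xi x)$ with $|\xi|>Q$ as one of the terms $\varphi_\nu$, $\nu\ge1$, with weight $|\xi|^{-4}$. These terms contribute $O(1/Q)$ to the sum in (d).

*Low frequencies.* Let $g=\sum_{|\xi|\le Q}\hat\varphi(\xi)e(\xi x)$. If $\alpha<b$, then $g$ has at most $L^b$ frequencies, and we put $\varphi_0=g$.

If $\alpha\ge b$ we use random sampling, in the manner of Maurey [10]. Let $m=\lfloor L^b/2\rfloor$ and $K=\lceil(2Q+1)/m\rceil$. Cover the integers of $[-Q,Q]$ by $m$ disjoint runs of $K$ consecutive integers. In each run pick an element uniformly and independently. For $0\le i<K$, advance each chosen element cyclically by $i$ places in its run, and let $g_i$ be the sum of $K\hat g(\xi)e(\xi x)$ over the resulting $m$ frequencies. Then $g=K^{-1}\sum_ig_i$.

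For fixed $i$ and $x$, the value $g_i(x)$ has mean $g(x)$. It is a sum of $m$ independent terms, each bounded by $H=C_1Kw^{1-1/p}$. Hoeffding's inequality [7], applied to real and imaginary parts, gives

$$\Pr\{|g_i(x)-g(x)|>H\sqrt m\log L\}\le4e^{-(\log L)^2/4}.$$

The same bound holds for $g_i^*-g^*$. By Bernstein's inequality, the supremum of a polynomial of degree at most $L$ is at most twice its maximum on $10L$ equally spaced points. A union bound over at most $20L^2$ events therefore gives a choice such that, for all $i$,

$$\|g_i-g\|_\infty,\ \|g_i^*-g^*\|_\infty\le2H\sqrt m\log L\le C_2L^{\lambda-\alpha+\alpha/p-b/2}\log L\le\tfrac12\eta L^{-3\theta}.$$

The last step holds for large $L$, by (5). Put $\varphi_0=g_0$, and take the polynomials $(g_i-g_0)/K$, $1\le i<K$, as further terms, each with weight $L^{-3\theta}/K$. Each has at most $2m\le L^b$ frequencies, all in $[-Q,Q]$. Since $K\le L$, their contribution to (d) is at most $K^\theta L^{-3\theta(1-\theta)}\le L^{-\theta/2}$.

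In both cases (b) and (d) hold for large $L$. For $\nu\ge1$ we have shown that $\|\varphi_\nu\|_\infty$ and $\|\varphi_\nu^*\|_\infty$ are at most $\eta\omega_\nu$, which gives (c). For $\nu=0$, (c) follows from (6) and (d), because $\varphi_0=\varphi-\sum_{\nu\ge1}\varphi_\nu$. ∎

### 5.2 Many Scales

Let $n\ge2$ be an integer, and let $\tau\le1/100$ satisfy $(1+\tau)^4\le2^{\theta/40}$. Both will be fixed at the end. Take $L\ge16$ and the objects supplied by Lemma 11, and set

$$F(x)=\prod_{j=0}^{k-1}\varphi(L^jx).$$

By (a) and Lemma 10, $\|F\|_p=1$. Also $F$ vanishes off $X_k$, where $D$ indexes the intervals in (a).

*Blocks.* Put $n_s=sn$. Starting from the top, divide the positions $k-1,\dots,0$ into consecutive blocks $B_1,\dots,B_S$. The block $B_s$ has $2n_s$ positions, except that $B_S$ may have fewer. For $s<S$, let $H_s$ be the upper half of $B_s$.

*Patterns.* A pattern on $B_s$ is a sequence $\mathbf v=(\nu_j)_{j\in B_s}$ of nonnegative integers. Its weight is $\omega(\mathbf v)=\prod_j\omega_{\nu_j}$. By (d),

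$$\sum_{\mathbf v}\omega(\mathbf v)\le\sum_{\mathbf v}\omega(\mathbf v)^{1-\theta}\le(1+\tau)^{2n_s}.\tag{7}$$

On $B_1$, only the zero pattern is called *admissible*. On $B_s$ with $s\ge2$, a pattern is admissible if $\omega(\mathbf v)\ge2^{-n_s/20}$. Since $n_{s+1}\le2n_s$, (7) shows that the number of admissible patterns on $B_{s+1}$ is at most

$$2^{n_s/10}(1+\tau)^{4n_s}\le2^{n_s/6}.\tag{8}$$

*Codes.* The subsets of $H_s$ form a group under symmetric difference. Let $\mathcal C_s$ be a maximal subgroup whose nonempty members all have at least $n_s/4$ elements. By maximality, every coset contains a set with fewer than $n_s/4$ elements. The entropy bound for binomial sums shows that there are at most $2^{5n_s/6}$ such sets. Hence $|\mathcal C_s|\ge2^{n_s/6}$; this is the Gilbert–Varshamov argument [9]. By (8), we can assign distinct characters $\gamma_{\mathbf v}:\mathcal C_s\to\{\pm1\}$ to the admissible patterns $\mathbf v$ on $B_{s+1}$.

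For a pattern $\mathbf v$ on $B_s$ and a set $E\subset B_s$, put

$$\Phi_s(\mathbf v,E)(x)=\prod_{j\in E}\varphi_{\nu_j}^*(L^jx)\prod_{j\in B_s\setminus E}\varphi_{\nu_j}(L^jx).$$

Our polynomial is

$$f=\sum_{\mathbf v_1,\dots,\mathbf v_S}\ \sum_{E_1,\dots,E_{S-1}}\ \prod_{s=1}^{S-1}\gamma_{\mathbf v_{s+1}}(E_s)\ \prod_{s=1}^S\Phi_s(\mathbf v_s,E_s).\tag{9}$$

Here $\mathbf v_s$ runs over the admissible patterns on $B_s$, the set $E_s$ runs over $\mathcal C_s$, and $E_S=\emptyset$. Summing over the patterns first will show that $f$ is close to $F$. Summing over the codewords first will show that its spectrum is thin.

**Lemma 12.** *For every $k$,*

$$\|f-F\|_p\le(1+\tau)^{4n}\prod_{s\ge1}(1+2^{-\theta sn/40})(1+2^{-sn})-1.\tag{10}$$

**Proof.** Each function attached to the block $B_s$ has the form $G(L^jx)$ with $j=\min B_s$. Its *block norm* is $[G]_{L^{|B_s|}}$. By Lemma 10, the $L_p$ norm of a product with one factor per block is at most the product of the block norms. By Lemma 10 and (c), the block norm of $\Phi_s(\mathbf v,E)$ is at most

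$$(1+\tau)^{2n_s}\,\omega(\mathbf v)\,\eta^{|E|}.\tag{11}$$

Put $E_0=\emptyset$, and take $\gamma_{\mathbf v}=1$ on $B_1$. Then (9) becomes

$$f=\sum_{E_1,\dots,E_{S-1}}\prod_{s=1}^SA_s(E_{s-1},E_s),\qquad A_s(E',E)=\sum_{\mathbf v\text{ admissible}}\gamma_{\mathbf v}(E')\Phi_s(\mathbf v,E).$$

Write $\sigma_s=(1+\tau)^{4n_s}$. By (7) and (11), $A_s(E',E)$ has block norm at most $\sigma_s\eta^{|E|}$.

When $E'=E=\emptyset$ we need a better estimate. The sum of $\Phi_s(\mathbf v,\emptyset)$ over all patterns is $F_s=\prod_{j\in B_s}\varphi(L^jx)$, of block norm at most 1. So $F_s-A_s(\emptyset,\emptyset)$ is the sum over the inadmissible patterns. By (7) and (11), its block norm is at most $\epsilon_s$, where

$$\epsilon_1=\sigma_1-1,\qquad\epsilon_s=\sigma_s2^{-\theta n_s/20}\le2^{-\theta n_s/40}\quad(s\ge2).$$

Thus the term of $f$ in which every $E_s$ is empty differs from $F=\prod F_s$ by at most $\prod(1+\epsilon_s)-1$ in $L_p$.

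Group the remaining terms according to the set $Z=\{s:E_s\ne\emptyset\}$. For the blocks with index in $Z\cup(Z+1)$ use the bound $\sigma_s\eta^{|E_s|}$. For the others use $1+\epsilon_s$. The terms belonging to $Z$ then have total norm at most $\prod_s(1+\epsilon_s)\prod_{s\in Z}\delta_s$, where

$$\delta_s=\sigma_s\sigma_{s+1}\sum_{\emptyset\ne E\in\mathcal C_s}\eta^{|E|}\le(1+\tau)^{12n_s}\,2^{n_s}\,\eta^{n_s/4}\le2^{-n_s}.$$

Summing over $Z$ gives $\|f-F\|_p\le\prod(1+\epsilon_s)\prod(1+\delta_s)-1$, and (10) follows. ∎

**Lemma 13.** *The frequencies of $f$ lie in a set $Y$ of diameter at most $L^k/2$ which is $(b,C)$-thin, with $C$ depending only on $L$.*

**Proof.** Fix the patterns in (9), and expand into exponentials $e(x\sum_j\xi_jL^j)$ with $\xi_j\in\Lambda_{\nu_j}$. The sum over $E_s$ contributes the factor

$$\sum_{E\in\mathcal C_s}\gamma_{\mathbf v_{s+1}}(E)\prod_{j\in E}\chi(\xi_j).$$

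The map $E\mapsto\prod_{j\in E}\chi(\xi_j)$ is a character of $\mathcal C_s$. By orthogonality, the factor vanishes unless this character equals $\gamma_{\mathbf v_{s+1}}$. Call the sequence $(\nu_j,\xi_j)_{j<k}$ *valid* if this equality holds for every $s<S$. Let $Y$ be the set of sums $\sum\xi_jL^j$ of valid sequences. Then $Y$ contains the frequencies of $f$. Since distinct patterns were given distinct characters, in a valid sequence

$$\text{the values }\xi_j,\ j\in H_s,\text{ determine the pattern on }B_{s+1}.\tag{12}$$

The pattern on $B_1$ is fixed. In particular, each $\nu_i$ is determined by the $\xi_j$ with $j>i$.

We claim that if $0\le i\le k$, and two valid sequences have $\xi_j=\xi_j'$ for all $j>i$, then

$$\sum_{l<i}|\xi_l-\xi_l'|L^l\le L^i/2.\tag{13}$$

Let $l<i$ belong to $B_s$. If $s=1$, or if $H_{s-1}$ lies entirely above $i$, then $\nu_l=\nu_l'$ by (12). In that case $|\xi_l-\xi_l'|\le L/4$, by (b). Otherwise the lower half of $B_{s-1}$ lies strictly between $l$ and $i$, so that $i-l>n_{s-1}\ge\max(2,n_s/2)$. Admissibility and (b) then give

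$$|\xi_l-\xi_l'|\le2L\,2^{n_s/20}\le2L\,2^{(i-l)/10}.$$

The left side of (13) is therefore at most

$$L^i\Big(\frac L4\sum_{d\ge1}L^{-d}+2L\sum_{d\ge3}2^{d/10}L^{-d}\Big)\le L^i/2,$$

since $L\ge16$. This proves the claim.

We now have three facts about valid sequences.

1. Sequences which share $\xi_j$ for all $j\ge i$ have sums within $L^i/2$ of each other. With $i=k$, this bounds the diameter of $Y$.
2. Sequences whose sums differ by less than $L^i/2$ share $\xi_j$ for all $j\ge i$. Indeed, if $j$ is the highest position at which the $\xi$'s differ, (13) shows that the sums differ by at least $L^j/2$.
3. Given the $\xi_j$ with $j>i$, there are at most $L^b$ possible values of $\xi_i$, because $\nu_i$ is determined.

Hence, for $0\le i'\le i\le k$, the part of $Y$ in an interval of length $L^i/4$ is covered by $L^{b(i-i')}$ intervals of length $L^{i'}$. Rounding arbitrary lengths to powers of $L$ changes only the constant. ∎

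**Proof of Theorem 9.** The number $\theta$ depends only on $p,a,b$. Choose $n$ large, and then $\tau$ small, so that the right side of (10) is at most $\epsilon$. Then choose $L$ by Lemma 11. None of these choices involves $k$. Apply Lemmas 12 and 13, and multiply $f$ and $F$ by one exponential to move $Y$ into $[0,L^k/2]$. ∎

## 6 Continuous Time

The original principle is a statement on the line. Following [2], a nonempty closed set $X\subset\mathbf R$ is *$a$-regular with constant $C$ on scales $r_0$ to $r_1$* if it carries a measure $m$ with the following property. Every interval $I$ with $r_0\le|I|\le r_1$ has $m(I)\le C|I|^a$, and has $m(I)\ge C^{-1}|I|^a$ if its center lies in $X$.

**Theorem 14.** *Let $1\le p<\infty$, $p\ne2$, $0<a,b<1$, $a+\kappa b>1$, and $\epsilon>0$. There is $C$ such that for all large integers $N$ there exist:*

- *a set $X\subset[-1,1]$, $a$-regular with constant $C$ on scales $1/N$ to $1$;*
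- *a set $Y\subset[-N,N]$, $b$-regular with constant $C$ on scales $1$ to $N$;*
- *a nonzero Schwartz function $g$ with $\operatorname{supp}\hat g\subset Y$ and $\|g\|_{L_p(\mathbf R\setminus X)}\le\epsilon\|g\|_{L_p(\mathbf R)}$.*

**Proof.** Take $f$ from Theorem 9, with slightly smaller exponents, a small $\epsilon'$, and $L^k\le N<L^{k+1}$. Functions with compactly supported smooth transform are dense in the Schwartz class. Approximating a bump, we can therefore choose such a function $\zeta$ with $|\zeta|\le3$ everywhere, $|\zeta|\ge1$ on $[-1/2,1/2]$, and

$$\sum_{l\in\mathbf Z:\,|x+l|>1}|\zeta(x+l)|^p\le(\epsilon')^p\qquad\text{for all }x.$$

Let $g=\zeta f$ and $X'=(X_k+\mathbf Z)\cap[-1,1]$. Then $\|g\|_p\ge1-\epsilon'$, while

$$\int_{\mathbf R\setminus X'}|g|^p\le2(3\epsilon')^p+(\epsilon')^p(1+\epsilon')^p.$$

The support of $\hat g$ lies within a fixed distance of the frequencies of $f$. So the cells $[t,t+1]$, $-N\le t<N$, which meet $NX'$ are indexed by a thin set, and so are those which meet $\operatorname{supp}\hat g$. Enlarge both index sets by Lemma 5, and let $NX$ and $Y$ be the unions of the corresponding cells. Suitable multiples of Lebesgue measure show that $X$ and $Y$ are regular. ∎

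In particular, Theorem A below, with $L_p$ in place of $L_2$, is false for every dimension $\delta\in(1/2,1)$ when $1\le p<2$. It is false for every $\delta\in(2/(p+2),1)$ when $2<p<\infty$.

## 7 Appendix

**Proof of Lemma 5.** Let $A$ be regular, and take a maximal subset of $A\cap I$ with mutual distances greater than $2r$, where $|I|=R$. The intervals of radius $r$ about these points are disjoint. Each contains at least $r^a/C$ points of $A$, and together they contain $O(CR^a)$. So there are $O(C^2(R/r)^a)$ of them. The intervals of radius $2r$ about the same points cover $A\cap I$, so $A$ is thin.

Now let $A$ be $(a',C)$-thin. Choose an integer $q$ with $2Cq^{a'}\le\lfloor q^a\rfloor$, and let $q^h\le N<q^{h+1}$. The ambient set is a union of at most $q$ intervals of $q^h$ points. A union of boundedly many regular sets is regular, so it suffices to treat one such interval.

Choose successively $m_j\in\{\lfloor q^a\rfloor,\lceil q^a\rceil\}$ so that $m_1\cdots m_j/q^{aj}$ stays in $[1/2,2]$. At step $j=1,\dots,h$, split each retained interval into $q$ equal parts. At most $2Cq^{a'}$ of these meet $A$. Retain exactly $m_j$ parts, including all those which meet $A$. Each retained interval of $q^i$ points then contains between $q^{ai}/4$ and $4q^{ai}$ points of the final set. That set is therefore regular. ∎

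For Lemma 6 we use two published results.

**Theorem A** ([2], Theorem 4). *Let $0\le\delta<1$. Suppose $X\subset[-1,1]$ and $Y\subset[-N,N]$ are $\delta$-regular with constant $C$, on scales $1/N$ to $1$ and $1$ to $N$ respectively. Then $\|g\|_{L_2(X)}\le C'N^{-\beta}\|g\|_2$ for all $g\in L_2(\mathbf R)$ with $\operatorname{supp}\hat g\subset Y$. Here $C',\beta>0$ depend only on $\delta$ and $C$.*

**Theorem B** ([6], Theorem 1, with phase $2\pi xy$). *Let $0<a,b<1$. Suppose $X,Y\subset[0,1]$ are $a$-regular and $b$-regular with constant $C$ on scales $1/N$ to $1$, with measures $m_X$ and $m_Y$. Then the operator from $L_2(m_Y)$ to $L_2(m_X)$ with kernel $e(Nxy)$ has norm at most $C'N^{-\beta}$. Here $C',\beta>0$ depend only on $a,b,C$.*

**Proof of Lemma 6.** For (1), regard $T$ and $W$ as subsets of $\{0,\dots,N-1\}$. By Lemma 5 we may assume that both are regular there, with one exponent $\delta<1$. Put $X=(T+[0,1])/N$ and $Y=W+[0,1]$.

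Given $f(t)=\sum_Wc_\xi e(\xi t/N)$, let $g(x)=\zeta(x)\sum_Wc_\xi e(\xi x)$, with $\zeta$ as in Lemma 7. Both $g$ and $g'$ have spectrum in $Y$. Moreover $\|g\|_2^2=\|\zeta\|_2^2\|f\|_2^2/N$ and $\|g'\|_2\le2\pi N\|g\|_2$. The Sobolev inequality on each cell of $X$ gives

$$\sum_{t\in T}|f(t)|^2\le\sum_{t\in T}|g(t/N)|^2\le2N\int_X|g|^2+\frac2N\int_X|g'|^2.$$

Theorem A, applied to $g$ and $g'$, yields (1).

For (3) we may assume $N$ is large. A regular subset of $\mathbf Z_N$ is thin, and so misses an arc of length proportional to $N$. Translating $T$ or $W$ does not change $\mu_2$, so we may cut the circle inside these arcs. The sets are then regular in $\{0,\dots,N-1\}$. Apply Theorem B to $T/N$ and $W/N$, with masses $N^{-a}$ and $N^{-b}$ at each point. The matrix $(e(t\xi/N))_{t\in T,\,\xi\in W}$ then has norm at most $C'N^{(a+b)/2-\beta}$. This norm equals $\sqrt N\,\mu_2(T,W)$, which proves (3). ∎
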